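\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\prox}{\mathrm{prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Oracle Complexity of Nonconvex Composite Optimization\\ under Nearly Symmetric Noise with a Possibly Infinite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping can handle gradient noise with an infinite mean if the tails of the noise are nearly symmetric. For nonconvex composite problems in $\R^n$ and tail index $\alpha\in(0,2]$, He recently obtained the oracle complexity $\cO((\sqrt n/\epsilon)^{(3\alpha+2)/\alpha})$, with no matching lower bound. This paper improves that bound and determines the optimal one. We give the decay of the tail asymmetry its own index $\beta$, so that He's setting is $\beta=\alpha$, and put $\kappa=2+(2-\alpha)/\beta$. A proximal gradient method with recentered clipping needs $\cO(n^{\kappa/2}\epsilon^{-\kappa-2})$ stochastic gradients, and requires neither a noise density nor a bounded domain. Our main result is a lower bound that matches this up to a constant factor. It holds for all randomized algorithms, on a bounded domain, as soon as $n=\Omega(\log(1/\epsilon))$. This threshold is sharp: on a bounded domain a warm start saves a further factor of order $\epsilon^{-4/(n+4)}$, which also lowers He's exponent in every fixed dimension.
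\end{abstract}

\section{Introduction}

The number of samples that a stochastic first-order method (SFOM) needs depends strongly on the tails of the gradient noise. We study this dependence for the problem
\begin{equation}\label{pb}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
where $f$ is smooth and possibly nonconvex, and $h$ is proper, closed and convex. The goal is a point $x$ with $\E[\dist^2(0,\partial F(x))]\le\epsilon^2$.

For unbiased noise of bounded variance, $\cO(\epsilon^{-4})$ samples suffice \cite{GLZ}, and this is optimal in dimension polynomial in $1/\epsilon$ \cite{Arj}. If only a moment of order $p\in(1,2]$ is bounded, the exponent becomes $(3p-2)/(p-1)$ \cite{LZ,Zhang}, which diverges as $p\to1$. He \cite{He} went past this barrier. His assumptions are that each noise coordinate has tail index $\alpha\in(0,2]$, and that its truncated mean and its tail asymmetry at level $\tau$ are $\cO(\tau^{-\alpha})$. For a clipped stochastic proximal gradient method (SPGM) with momentum on a bounded domain, Theorems 2 and 5 of \cite{He} then give the complexity
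\begin{equation}\label{he}
\cO\big((\sqrt n/\epsilon)^{3+2/\alpha}\big),
\end{equation}
where we have made the dependence on $n$ explicit.

The lower bounds above do not account for this exponent. For $\alpha\le1$, unbiased noise needs a moment of order $p=1+\alpha$ to guarantee the required decay, and this choice of $p$ gives the exponent $3+1/\alpha$. At $\alpha=1/2$, for example, the gap is between $\epsilon^{-5}$ and $\epsilon^{-7}$. Moreover, \eqref{he} does not improve when the noise is more symmetric than required. We therefore ask:
\begin{center}
\textit{What is the optimal oracle complexity of \eqref{pb} under nearly symmetric heavy-tailed noise?}
\end{center}

We answer this question up to a constant factor in every dimension $n=\Omega(\log(1/\epsilon))$. Suppose that the mean of the noise clipped at level $\tau$ is $\cO(\tau^{-\beta})$, and let
\begin{equation}\label{kappa}
\kappa=2+\frac{2-\alpha}{\beta}.
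\end{equation}
Then the answer is $\Theta(n^{\kappa/2}\epsilon^{-\kappa-2})$. Table \ref{tab} compares it with \eqref{he}.

\begin{table}[h]
\centering
\caption{Oracle Complexity for Nonconvex Problems on a Bounded Domain}\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
\hline
symmetry & He \cite{He} & here, $n=\Omega(\log(1/\epsilon))$ & here, $n$ fixed\\
\hline
$\beta=\alpha$ & $\cO(n^{\frac32+\frac1\alpha}\epsilon^{-3-\frac2\alpha})$ & $\Theta(n^{\frac12+\frac1\alpha}\epsilon^{-3-\frac2\alpha})$ & $\cO(\epsilon^{-3-\frac2\alpha+\frac4{n+4}})$\\
$\alpha<\beta<\infty$ & as above & $\Theta(n^{1+\frac{2-\alpha}{2\beta}}\epsilon^{-4-\frac{2-\alpha}\beta})$ & $\cO(\epsilon^{-4-\frac{2-\alpha}\beta+\frac4{n+4}})$\\
$\beta=\infty$ & as above & $\Theta(n\epsilon^{-4})$ & $\cO(\epsilon^{-4+\frac4{n+4}})$\\
\hline
\end{tabular}
\end{table}

The paper makes two contributions.
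\begin{itemize}
\item We improve \eqref{he} under weaker noise assumptions (Theorem \ref{thm:ub}). In He's setting the gain is a factor of order $n\,\epsilon^{-4/(n+4)}$. For $\beta>\alpha$ and $\alpha<2$, the exponent also drops by an amount independent of $n$.
\item We prove a lower bound for all randomized algorithms (Theorem \ref{thm:lb}). It matches the upper bound in the accuracy, dimension, smoothness, initial gap, diameter and noise level. The logarithmic dimension that it requires is of the smallest possible order (Theorem \ref{thm:main}).
\end{itemize}
We treat only the nonconvex theorem of \cite{He}. For large fixed $n$, our bounds place the optimal exponent at $\kappa+2-\Theta(1/n)$, but they do not determine the constant in the last term.

Several earlier works are close to ours. For unconstrained problems and exactly symmetric noise with a density positive near zero, the exponent $4$ is attained, up to logarithms, in \cite{Arm}. Convex problems with structured, nearly symmetric noise are studied in \cite{Puch}. Our upper bound combines known tools: Huber's estimator \cite{Huber}, analyzed by monotonicity as in \cite{Cat}; mini-batch proximal steps \cite{GLZ}; the grid warm start of Vavasis \cite{Vav}; and the recovery of function values by integrating gradients, as in \cite{ZSS}.

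The main work is in the lower bound. It borrows the idea of revealing hidden information one piece at a time from \cite{Arj,CDHS}. For exact oracles in fixed dimension, see \cite{BM,HZ} and especially Ou, Paudice and Wang \cite{OPW}. They use nested hidden paths to show that the randomized exponent on the cube is $2n/(n+4)$ for $n\ge6$. Their lower bound loses logarithmic factors and has constants depending on $n$. Our construction is also nested. Its losses are summable over the levels, and it spreads the hidden signal over the coordinates so that the signal can be placed in the tails of the noise.

Section \ref{sec:not} fixes the setting. Section \ref{sec:bv} treats the estimation of one gradient, and Section \ref{sec:cx} states the complexity bounds. All proofs are collected in Section \ref{sec:pf}.

\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\Pi_\tau$ for the projection onto $[-\tau,\tau]$, and $F^*=\inf F$. The point $\prox_{h/L}(x)$ is the minimizer of $h(\cdot)+\frac L2\|\cdot-x\|^2$. The Kullback--Leibler divergence is denoted by $\mathrm{KL}$. A call to the oracle at $x$ returns a fresh sample $G(x;\xi)=\nabla f(x)+N(x;\xi)$. From here on, constants in $\cO$, $\Omega$ and $\Theta$ depend only on $\alpha$ and $\beta$, unless stated otherwise. In particular, they do not depend on $n$.

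\begin{assumption}\label{asp}
\begin{enumerate}
\item[(a)] The function $h$ is known, and $\dom h$ has diameter at most $D\in(0,\infty]$. A point $x^0$ with $F(x^0)-F^*\le\Delta<\infty$ is given.
\item[(b)] The function $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $\dom h$.
\item[(c)] There are $\sigma>0$, $\alpha\in(0,2]$ and $\beta\in(0,\infty]$ with $\beta\ge\alpha-1$ such that, for all $x\in\dom h$ and $1\le i\le n$,
\begin{equation}\label{noise}
\E|N_i(x;\xi)|^\alpha\le\sigma^\alpha,\qquad |\E\,\Pi_\tau(N_i(x;\xi))|\le\sigma(\sigma/\tau)^\beta\quad\forall\tau\ge\sigma.
\end{equation}
For $\beta=\infty$, the last bound and $1/\beta$ are read as $0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:asp}
(i) If $\zeta$ has density $p$, then
\begin{equation}\label{split}
\E\,\Pi_\tau(\zeta)=\int_{-\tau}^\tau up(u)\,du+\tau\int_\tau^\infty(p(u)-p(-u))\,du.
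\end{equation}
Assumptions 1 and 2 of \cite{He} require a bounded domain, a bounded $\alpha$th moment, a density that is $\cO(|u|^{-\alpha-1})$, and that each term in \eqref{split} be $\cO(\tau^{-\alpha})$. They therefore imply \eqref{noise} with $\beta=\alpha$ and a suitable $\sigma$.

(ii) Given the moment bound, symmetric noise satisfies \eqref{noise} with $\beta=\infty$. This includes the noise in the experiments of \cite{He}. For $\alpha>1$, condition \eqref{noise} forces mean zero, and mean zero gives \eqref{noise} with $\beta=\alpha-1$. Hence $\beta\ge\alpha-1$ is no restriction.
\end{remark}

\begin{definition}
A random point $x$ is an $\epsilon$-stochastic stationary point if $\E[\dist^2(0,\partial F(x))]\le\epsilon^2$. We denote by $\mathcal Q(\epsilon)$ the least $Q$ such that some randomized algorithm, knowing the parameters, returns such a point within $Q$ oracle calls on every instance in $\R^n$ satisfying Assumption \ref{asp}.
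\end{definition}

Our bounds are expressed through
\begin{equation}\label{MT}
M=1+\Big(\frac{\sigma\sqrt n}{\epsilon}\Big)^{\kappa},\qquad T=\frac{\min\{L\Delta,\,L^2D^2\}}{\epsilon^2},
\end{equation}
and we assume throughout that $T\ge1$.

\section{Bias-Variance Trade-off for Recentered Clipping}\label{sec:bv}

Clipping $a+\zeta$ around the origin creates two biases. One comes from the asymmetry of $\zeta$ and has order $\tau^{-\beta}$. The other has order $|a|\tau^{-\alpha}$ and arises because the clipping window is not centered at $a$. The second one can be removed by centering the window at the estimate itself.

Given samples $Y_1,\dots,Y_m\in\R$, \emph{Huber's estimator} is the midpoint of the compact interval of solutions $v$ of
\[
\sum_{j=1}^m\Pi_\tau(Y_j-v)=0.
\]
The next theorem gives its cost. It is proved in Section \ref{pf:bv}, where $m$ and $\tau$ are specified.

\begin{theorem}\label{thm:est}
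Suppose that Assumption \ref{asp}(c) holds. There are $m=\cO(M)$ and $\tau>0$ with the following property. For every $x\in\dom h$, Huber's estimator applied coordinatewise to $m$ oracle calls at $x$ gives a vector $v(x)$ with $\E\|v(x)-\nabla f(x)\|^2\le\epsilon^2/68$.
\end{theorem}

In the other direction, admissible noise can hide a shift of size $\eta$ so that each sample carries information at most $\eta^\kappa$ about it. Let $\sigma_0=\sigma/\max\{18,13^{1/\alpha}\}$. Let $\eta_0=3^{-\beta}$ if $\beta<\infty$, and $\eta_0=1$ otherwise. The following lemma is also proved in Section \ref{pf:bv}.

\begin{lemma}\label{lem:noise}
For every $\eta\in(0,\eta_0]$ there are real random variables $Z_\gamma$, $|\gamma|\le\eta$, such that $\sigma_0(Z_\gamma-\gamma)$ satisfies \eqref{noise} and $\mathrm{KL}(Z_\gamma\,\|\,Z_0)\le\eta^\kappa$. If $\beta=\alpha$, then $\sigma_0(Z_\gamma-\gamma)$ also satisfies the noise conditions in Remark \ref{rem:asp}(i), with constants depending only on $\alpha$ and $\sigma$.
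\end{lemma}

\section{Complexity of Nonconvex Composite Problems}\label{sec:cx}

\subsection{Complexity of an SPGM with Recentered Clipping}\label{sec:ub}

Algorithm \ref{alg1} takes proximal steps along the estimates of Theorem \ref{thm:est}. Every evaluation of $v(\cdot)$ uses new samples.

\begin{algorithm}[h]
\caption{An SPGM with recentered clipping}\label{alg1}
\begin{algorithmic}
\State \textbf{Input:} $y^0\in\dom h$ and an integer $K\ge1$.
\For{$k=0,\dots,K-1$}
\State $y^{k+1}=\prox_{h/L}(y^k-v(y^k)/L)$.
\EndFor
\State \textbf{Output:} $y^\iota$, with $\iota$ uniform on $\{1,\dots,K\}$.
\end{algorithmic}
\end{algorithm}

When $D<\infty$, the initial gap can first be reduced by Algorithm \ref{alg2}. It compares quadratic models built on a net of the domain, and so it also uses values of $h$.

\begin{algorithm}[h]
\caption{A warm start}\label{alg2}
\begin{algorithmic}
\State Set $q=\max\{1,\lfloor\frac13(LD/\epsilon)^{2/(n+4)}\rfloor\}$.
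\State Choose a maximal set $\mathcal Z\subseteq\dom h$ that contains $x^0$ and has pairwise distances $>D/q$.
\For{$z\in\mathcal Z$}
\State Compute $v_{z,j}=v(x^0+jq^{-2}(z-x^0))$ for $j=1,\dots,q^2$, and put $v_z=v_{z,q^2}$.
\State Compute $y_z=\prox_{h/L}(z-v_z/L)$, the minimizer of
\[
\Phi_z(y)=q^{-2}\textstyle\sum_jv_{z,j}^T(z-x^0)+v_z^T(y-z)+\frac L2\|y-z\|^2+h(y).
\]
\EndFor
\State \textbf{Output:} a point $y_z$ with the smallest value $\Phi_z(y_z)$.
\end{algorithmic}
\end{algorithm}

The resulting upper bounds are proved in Section \ref{pf:ub}.

\begin{theorem}[{\bf upper bound}]\label{thm:ub}
Suppose that Assumption \ref{asp} holds. Algorithm \ref{alg1} returns an $\epsilon$-stochastic stationary point in each of the following cases.
\begin{enumerate}
\item[(i)] $y^0=x^0$ and $K=\lceil64L\Delta/\epsilon^2\rceil$. The number of oracle calls is $\cO(ML\Delta/\epsilon^2)$.
\item[(ii)] $D<\infty$, $y^0$ is the output of Algorithm \ref{alg2}, and $K=\lceil384L^2D^2/(q\epsilon)^2\rceil$. The total number of oracle calls is $\cO\big(M(LD/\epsilon)^{2-4/(n+4)}\big)$.
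\end{enumerate}
In particular, $\mathcal Q(\epsilon)=\cO(MT)$.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lb}

We force an algorithm to find about $T$ hidden points, called \emph{keys}, in a prescribed order. For certain keys, the \emph{leaf keys}, the only clue is a gradient component that is small in every coordinate. Lemma \ref{lem:noise} then makes each leaf key cost about $M$ calls.

The next proposition supplies the objective, written as a function to be maximized. In it, whether a point \emph{touches} a key depends only on that point and that key. The proof is in Section \ref{pf:con}.

\begin{proposition}\label{prop}
There is an absolute constant $C_*\ge2$ with the following property. Let $\nu_0\ge C_*$ and $a\ge20\nu_0$ be integers with $n\nu_0\ge250a$, and put $S=2^a$ and $r_0=2^{10\nu_0}$. Then there are a compact convex set $X\subset\R^n$ of diameter at most $S$ and an ordered list of $P\le S^2$ independent random keys, of which $\Lambda\ge\max\{4,S^2/r_0^4\}$, at fixed positions, are leaf keys. There are also smooth functions $B^{[0]},\dots,B^{[P]}=B$ on $\R^n$, with $B^{[i]}$ determined by the first $i$ keys. For every $x\in X$:
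\begin{enumerate}
\item[(i)] $x$ touches any given key with probability at most $2^{-n\nu_0/1000}$.
\item[(ii)] $0\le B(x)\le2S^2$, $\|\nabla B(x)\|\le C_*S$ and $\|\nabla^2B(x)\|\le C_*$.
\item[(iii)] If $x$ does not touch the last key, then $\nabla B(x)^Te\ge1$ for some unit direction $e$ that is feasible for $X$ at $x$.
\item[(iv)] If $i<P$ and $x$ touches no key after the $i$th, then $\nabla B(x)=\nabla B^{[i+1]}(x)$. If, in addition, key $i+1$ is a leaf key, then $\|\nabla B(x)-\nabla B^{[i]}(x)\|_\infty\le C_*r_0^2/\sqrt n$.
\end{enumerate}
Statements (ii)--(iv) hold for every realization of the keys.
\end{proposition}

We can now state the main results. Both are proved in Section \ref{pf:lb}.

\begin{theorem}[{\bf lower bound}]\label{thm:lb}
There is a constant $C$, depending only on $\alpha$ and $\beta$, such that
\[
\mathcal Q(\epsilon)\ge\frac{MT}{C\,(MT)^{C/n}}\qquad\text{whenever}\quad T\ge C\,(MT)^{C/n}.
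\]
\end{theorem}

\begin{theorem}[{\bf optimal complexity}]\label{thm:main}
\begin{enumerate}
\item[(i)] If $n\ge\ln(MT)$ and $T$ exceeds a constant depending only on $\alpha$ and $\beta$, then
\[
\mathcal Q(\epsilon)=\Theta\bigg(\frac{\min\{L\Delta,L^2D^2\}}{\epsilon^2}\Big[1+\Big(\frac{\sigma\sqrt n}{\epsilon}\Big)^{2+(2-\alpha)/\beta}\Big]\bigg).
\]
\item[(ii)] Treat $L$, $\Delta$, $\sigma$ and $D<\infty$ as positive constants, and let $n=n(\epsilon)$ and $\epsilon\to0$. Then $\mathcal Q(\epsilon)=\Theta(n^{\kappa/2}\epsilon^{-\kappa-2})$ if and only if $n=\Omega(\log(1/\epsilon))$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the hard instances, $h$ is the indicator of a product of boxes and segments, and $\|\nabla f\|\le LD$ on $\dom h$. For $\beta=\alpha$ and $D<\infty$, Lemma \ref{lem:noise} shows that these instances satisfy Assumptions 1 and 2 of \cite{He}, with constants independent of $n$ and $\epsilon$. Thus, for He's class, the exponent $(3\alpha+2)/\alpha$ can be lowered in each fixed dimension, but no smaller exponent holds in all dimensions.
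\end{remark}

\section{Proof of the Main Results}\label{sec:pf}

\subsection{Proof of the Main Results in Section \ref{sec:bv}}\label{pf:bv}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
Consider one coordinate, in units in which $\sigma=1$. Let $\zeta_1,\dots,\zeta_m$ be the noise samples and let $\hat e$ be the estimation error. For $\delta\in(0,1]$ take
\[
\tau=2\cdot16^{1/\alpha}\delta^{-1/\beta},\qquad m=\lceil\delta^{-\kappa}+6/\alpha\rceil.
\]
Then $\tau\ge8$, $|\E\,\Pi_\tau(\zeta_1)|\le\delta$ and $\Prob(|\zeta_1|>\tau/2)\le(2/\tau)^\alpha\le1/16$. By monotonicity, $\hat e\ge s$ implies $\sum_j\Pi_\tau(\zeta_j-s)\ge0$.

Let $4\delta\le s\le\tau/2$. The difference $\Pi_\tau(\zeta_1-s)-\Pi_\tau(\zeta_1)$ is nonpositive, and it equals $-s$ when $|\zeta_1|\le\tau/2$. Hence $\E\,\Pi_\tau(\zeta_1-s)\le\delta-s/2\le-s/4$. Since $|\Pi_\tau(\zeta_1-s)+s|\le\min\{|\zeta_1|,2\tau\}$, the variance is at most $4\tau^{2-\alpha}$. Bernstein's inequality gives
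\[
\Prob(\hat e\ge s)\le\exp\Big(-\frac{m(s/4)^2}{8\tau^{2-\alpha}+\tau s/3}\Big)\le\exp(-c_0s/\delta)
\]
for some $c_0=c_0(\alpha)>0$. Here we used $m\tau^{\alpha-2}=\Omega(\delta^{-2})$ and $m/\tau=\Omega(\delta^{-1})$. The latter holds because $\beta\ge\alpha-1$ gives $\kappa\ge1+1/\beta$. By monotonicity in $s$, the bound extends to $4\delta\le s\le2\tau$ with $c_0/4$ in place of $c_0$.

For $s\ge2\tau$, the event $\hat e\ge s$ requires at least half of the $\zeta_j$ to exceed $s-\tau\ge s/2$. Therefore
\[
\Prob(\hat e\ge s)\le2^m(2/s)^{\alpha m/2}\le2^{-m}(\tau/s)^3.
\]
The lower tail is bounded in the same way. Integration gives $\E\hat e^2=\cO(\delta^2+2^{-m}\tau^2)$. Since $m\ge\delta^{-2}$, this is at most $C_0\delta^2$ for some $C_0=C_0(\alpha,\beta)$. Returning to the original units, take $\delta=\min\{1,\epsilon/(\sigma\sqrt{68C_0n})\}$ and sum over the coordinates.
\end{proof}

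\begin{proof}[\textbf{Proof of Lemma \ref{lem:noise}}]
For $\beta=\infty$, take $Z_\gamma$ Gaussian with mean $\gamma$ and variance $1$. Now let $\beta<\infty$, and put
\[
\rho=\eta^{-1/\beta}\ge3,\qquad\pi=\rho^{-\alpha},\qquad\vartheta=\frac{2\gamma}{3\pi\rho}.
\]
Then $|\vartheta|\le\frac23\rho^{\alpha-1-\beta}\le\frac23$. Let $Z_\gamma$ be uniform on $[-1,1]$ with probability $1-\pi$, and uniform on $\pm[\rho,2\rho]$ with probability $\pi(1\pm\vartheta)/2$. Then $\E Z_\gamma=\gamma$. Bounding $\mathrm{KL}$ by the $\chi^2$-divergence gives
\[
\mathrm{KL}(Z_\gamma\,\|\,Z_0)\le\pi\vartheta^2\le\eta^2\rho^{\alpha-2}=\eta^\kappa.
\]

Let $p$ be the density of $\zeta=Z_\gamma-\gamma$. We have $|\zeta|\le3\rho$ and $\E|\zeta|^\alpha\le2^\alpha+\pi(3\rho)^\alpha\le13$. For $2\le|u|\le3\rho$, we have $p(u)\le\pi/\rho\le27|u|^{-\alpha-1}$. On $u\ge2$, the function $p(\pm u)$ equals $\pi(1\pm\vartheta)/(2\rho)$ times the indicator of $[\rho\mp\gamma,2\rho\mp\gamma]$. Hence
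\[
I:=\int_2^\infty|p(u)-p(-u)|\,du\le\pi|\vartheta|+\frac{2\pi|\gamma|}{\rho}\le\frac{3\eta}\rho.
\]
Since $\E\zeta=0$, the first term of \eqref{split} equals $-\int_\tau^\infty u(p(u)-p(-u))\,du$. For $2\le\tau\le3\rho$, each of the two terms is thus at most $3\rho I\le9\eta\le9(3/\tau)^\beta$ in absolute value. Both vanish for $\tau>3\rho$. Scaling by $\sigma_0$ proves all the claims.
\end{proof}

\subsection{Proof of the Main Results in Section \ref{sec:ub}}\label{pf:ub}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ub}}]
Put $e_k=\|v(y^k)-\nabla f(y^k)\|$ and $s_k=L\|y^{k+1}-y^k\|$. The proximal step satisfies $-v(y^k)-L(y^{k+1}-y^k)\in\partial h(y^{k+1})$. With Assumption \ref{asp}(b), this gives $\dist(0,\partial F(y^{k+1}))\le2s_k+e_k$ and
\[
F(y^{k+1})\le F(y^k)+\frac{e_ks_k}{L}-\frac{s_k^2}{2L}\le F(y^k)+\frac{e_k^2}L-\frac{s_k^2}{4L}.
\]
Thus $\dist^2(0,\partial F(y^{k+1}))\le32L(F(y^k)-F(y^{k+1}))+34e_k^2$. Summing and using Theorem \ref{thm:est},
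\begin{equation}\label{sum}
\E[\dist^2(0,\partial F(y^\iota))]\le\frac{32L\,\E[F(y^0)-F^*]}K+\frac{\epsilon^2}2.
\end{equation}
This proves (i).

For (ii), we have $|\mathcal Z|=1$ if $q=1$, and $|\mathcal Z|\le(3q)^n$ in general by a volume comparison. In both cases
\begin{equation}\label{net}
|\mathcal Z|q^4\le(LD/\epsilon)^2.
\end{equation}
Let $e_z$ be the average of the error norms of the $v_{z,j}$ plus the error norm of $v_z$. Then $\E e_z^2\le4\epsilon^2$, so $\E\max_ze_z\le2\epsilon\sqrt{|\mathcal Z|}\le2LD/q^2$. Put $E=LD^2/(2q^2)+D\max_ze_z$. Its first term bounds the error of the Riemann sum for $f(z)-f(x^0)$. For all $y\in\dom h$ and $z\in\mathcal Z$,
\[
-E\le\Phi_z(y)-F(y)+f(x^0)\le L\|y-z\|^2+E.
\]
Every $y\in\dom h$ is within $D/q$ of $\mathcal Z$. Hence $F(y^0)-F^*\le LD^2/q^2+2E$, which has expectation at most $6LD^2/q^2$. Stationarity now follows from \eqref{sum}.

By \eqref{net}, the two algorithms use $|\mathcal Z|q^2+K=\cO(L^2D^2/(q\epsilon)^2)$ estimates, each costing $\cO(M)$ calls. Finally, $q\ge\frac16(LD/\epsilon)^{2/(n+4)}$.
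\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pf:con}

In this subsection all implied constants are absolute, and $\nu_0$ is at least a sufficiently large absolute constant.

\paragraph{Scales.}
Let $a_0=10\nu_0$. As long as $a-a_{\ell-1}\ge a_0$, define
\[
\nu_\ell=\lfloor\min\{a_{\ell-1},a-a_{\ell-1}\}/10\rfloor\in[\nu_0,a],\qquad a_\ell=a_{\ell-1}+\nu_\ell.
\]
Let $\bar\ell\ge1$ be the last index so defined. Each $\nu_\ell$ is at least $1/20$ of the minimum. So a step from $a_{\ell-1}\le a/2$ multiplies $a_{\ell-1}$ by at least $1.05$, and a step from $a_{\ell-1}>a/2$ multiplies $a-a_{\ell-1}$ by at most $0.95$. Summing two geometric series gives
\begin{equation}\label{summable}
\sum_{\ell=0}^{\bar\ell}\frac1{\nu_\ell}\le\frac1{\nu_0}+\frac{20(21+20)}{a_0}=\frac{83}{\nu_0}.
\end{equation}
Define
\[
r_\ell=2^{a_\ell},\qquad g_\ell=2^{\nu_\ell},\qquad w_\ell=r_\ell^{7/4},\qquad d_\ell=\Big\lfloor\frac{n\nu_0}{250\nu_\ell}\Big\rfloor\ge\frac{n\nu_0}{500\nu_\ell}.
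\]
By \eqref{summable}, $3\sum_\ell d_\ell\le n$ and $\sum_\ell1/g_\ell\le83/\nu_0$. Also $r_0=g_0^{10}$, $S/r_0\le r_{\bar\ell}\le S$, and
\begin{equation}\label{scales}
r_\ell=g_\ell r_{\ell-1},\qquad g_\ell^{10}\le\min\{r_{\ell-1},S/r_{\ell-1}\}\qquad(\ell\ge1).
\end{equation}

\paragraph{Keys.}
A key $k$ of level $\ell$ is uniform on the box $Y_\ell=[0,g_\ell r_\ell/\sqrt{d_\ell}]^{d_\ell}$, and it is assigned to a block of variables $y\in Y_\ell$. Dropping the subscript $\ell$, we measure the distance to it by
\[
u(y)=\frac1d\sum_{i=1}^d\Big(\sqrt{1+z_i^2}-1\Big),\qquad z=\frac{\sqrt d}r(y-k).
\]
On $Y_\ell$ we have
\begin{equation}\label{u}
0\le u\le g,\qquad\|\nabla u\|_\infty\le\frac1{r\sqrt d},\qquad\|\nabla u\|\le\frac1r,\qquad\|\nabla^2u\|\le\frac1{r^2}.
\end{equation}
The function $u$ is convex, $u(k)=0$, and $Y_\ell$ has diameter $gr$. Hence
\begin{equation}\label{toward}
\text{if $u(y)\ge1$, moving $y$ toward $k$ at unit speed lowers $u$ at rate at least $1/(gr)$.}
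\end{equation}

A point \emph{touches} $k$ if $u\le3$ in the block of $k$. This implies $\|z\|_1\le4d$. For fixed $y$, the vector $z$ is uniform on a cube of side $g$. So touching has probability at most
\[
\frac{(8d)^d}{d!\,g^d}\le(22/g)^d\le2^{-\nu_\ell d_\ell/2}\le2^{-n\nu_0/1000},
\]
which proves (i).

Fix a nondecreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a nonincreasing $C^\infty$ function $\bar\psi:\R\to[0,1]$ that vanishes on $[3,\infty)$ and has $\bar\psi'\le-1/4$ on $[1,2]$. A key enters the construction only through
\[
c=\chi(2-u),\qquad\psi=\bar\psi(u),\qquad\varphi=1-u/g.
\]
These are nonincreasing in $u$ and take values in $[0,1]$ on $Y_\ell$. Near a point that does not touch the key, $c$ and $\psi$ vanish.

\paragraph{The recursion.}
We define functions of level $\ell$, each with an ordered list of keys, together with a domain $X_\ell$ and a height $H_\ell$. A function of level $0$ has a single key, which is a leaf key, and is given by
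\[
B=r_0^2c+r_0^{4/3}\varphi,\qquad X_0=Y_0,\qquad H_0=r_0^2+r_0^{4/3}.
\]

For $\ell\ge1$, write $r,g,d$ for $r_\ell,g_\ell,d_\ell$, and $r',w',H'$ for $r_{\ell-1},w_{\ell-1},H_{\ell-1}$. Let
\[
b=g^2,\qquad A=(r')^{4/3},\qquad K_0=1+3\|\chi'\|_\infty.
\]
By \eqref{scales}, $A\ge g^2r$. The domain $X_\ell$ is the product of $X_{\ell-1}$, two copies of $Y_\ell$, and the segment in $\R^d$ from $0$ to $4br\mathbf 1/\sqrt d$. The last block, say $z$, enters only through the \emph{clock} $t=\mathbf 1^Tz/(r\sqrt d)\in[0,4b]$.

Take $b$ functions $B_0,\dots,B_{b-1}$ of level $\ell-1$, all on the same variables in $X_{\ell-1}$ and with independent keys. Take new keys $k_1,\dots,k_b$ of level $\ell$. The odd ones are assigned to one copy of $Y_\ell$ and the even ones to the other. The keys are ordered as
\[
\text{keys of }B_0,\ k_1,\ \text{keys of }B_1,\ k_2,\ \dots,\ \text{keys of }B_{b-1},\ k_b.
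\]
Let $u_j,c_j,\psi_j,\varphi_j$ be the functions attached to $k_j$, and define them for $j=0$ by $u_0\equiv0$. Put $V_b=(b+1)H'$ and, for $j<b$,
\[
V_j=jH'+B_j,\qquad\theta_j=\chi\big((B_j-H'+2w')/w'\big).
\]
For $t=4j+s$ with $0\le j<b$ and $s\in[0,4]$, write $\chi_i=\chi(s-i)$ and define
\begin{equation}\label{B}
\begin{aligned}
B={}&(1-\chi_2)c_jV_j+\chi_2c_{j+1}V_{j+1}\\
&+AK_0\big[4b-t+2t\big((1-\chi_1)c_j+\chi_1c_{j+1}\big)\big]\\
&+A\big[(1-\chi_3)\psi_j+\chi_0\psi_{j+1}+\chi_0(1-\chi_3)\big(c_{j+1}\varphi_j+c_j\theta_j\varphi_{j+1}\big)\big].
\end{aligned}
\end{equation}
Consecutive pieces agree to all orders where they meet. We extend the first and last pieces to $t<0$ and $t>4b$, so $B$ is smooth everywhere. Finally, set
\[
H_\ell=(b+1)H'+8K_0Ab+4A.
\]

The first line of \eqref{B} stacks the $b$ subproblems on top of each other. The second pushes the clock forward when the current key is held, and backward otherwise. The third points to $k_{j+1}$ once $B_j$ is nearly maximized, and it removes the remaining stationary points.

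\begin{lemma}\label{lem:size}
We have $r_\ell^2\le H_\ell\le2r_\ell^2$. On $X_\ell$, a function $B$ of level $\ell$ satisfies $0\le B\le H_\ell$, $\|\nabla B\|=\cO(r_\ell)$ and $\|\nabla^2B\|=\cO(1)$, uniformly in $\ell$. At points not touching its last key, $B\le H_\ell-3w_\ell$.
\end{lemma}

\begin{proof}
All claims are immediate for $\ell=0$. For $\ell\ge1$, the three lines of \eqref{B} are nonnegative and at most $(b+1)H'$, $8K_0Ab$ and $4A$, respectively. Moreover,
\[
1\le\frac{H_\ell/r^2}{H'/(r')^2}\le1+\cO(1/g).
\]
The bounds on $H_\ell$ follow from $\sum_\ell1/g_\ell\le83/\nu_0$. If $c_b=0$, the first line is at most $bH'$. Then $B\le H_\ell-H'\le H_\ell-3w_\ell$, because $w_\ell\le(r')^{1.925}$ by \eqref{scales}.

Split the variables into the old ones, in $X_{\ell-1}$, and the three new blocks. By \eqref{u} and $H_\ell\le2r^2$, the gradient and Hessian in the new variables have norms at most $C_1r$ and $C_1$. Here $C_1\ge1$ is absolute, and we choose it to cover level $0$ as well. Let $\Gamma'$ and $L'$ bound the gradient and Hessian at level $\ell-1$.

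The coefficients of $V_j$ and $V_{j+1}$ are nonnegative with sum at most one, and $A/w'=(r')^{-5/12}$. So the gradient in the old variables has norm at most $2\Gamma'$. Since $g\ge4$, induction gives $\|\nabla B\|\le2C_1r$. The mixed block of the Hessian then has norm $\cO(\Gamma'/r)=\cO(1/g)$. The block of the old variables has norm at most
\[
L'+\cO\Big(\frac{AL'}{w'}+\frac{A(\Gamma')^2}{(w')^2}\Big)=L'+\cO\big(L'(r')^{-5/12}+(r')^{-1/6}\big).
\]
The norm of a symmetric $2\times2$ block matrix is at most the larger norm of its diagonal blocks plus the norm of its off-diagonal block. Hence $\|\nabla^2B\|\le\max\{C_1,L'\}(1+\cO(1/g))$. The product of the last factors over all levels is bounded.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $B$ have level $\ell$. At every point of $X_\ell$ where $B<H_\ell-w_\ell$, it increases at rate at least $1$ along some feasible unit direction.
\end{lemma}

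\begin{proof}
For $\ell=0$, the hypothesis forces $u>1$. By \eqref{toward}, moving toward the key gives rate at least $r_0^{4/3}/(g_0^2r_0)\ge1$.

Let $\ell\ge1$ and $t=4j+s$. The function \eqref{B} is nonincreasing in each of $u_j$ and $u_{j+1}$, and these depend on different blocks. Moving toward one of the two keys therefore lowers no term. The $t$-derivative of the third line is at most $3\|\chi'\|_\infty A=(K_0-1)A$ in absolute value. Since $A\ge r$, a feasible move of the clock suffices whenever it raises $B$ with $|\partial_tB|\ge A$.

Let $J=\{j\}$ if $s<1$, $J=\{j,j+1\}$ if $1\le s\le3$, and $J=\{j+1\}$ if $s>3$. The following cases are exhaustive.
\begin{enumerate}
\item[(a)] \emph{Some $i\in J$ has $u_i\in[1,2]$.} The coefficient of $\psi_i$ is $A$. Moving toward $k_i$ gives rate at least $A/(4gr)\ge1$.

\item[(b)] \emph{All $i\in J$ have $u_i<1$.} The first line has nonnegative $t$-derivative because $V_{j+1}\ge V_j$. The second has $t$-derivative $AK_0$. Thus $\partial_tB\ge A$. The clock can be advanced, since $t=4b$ would give $B\ge H_\ell-4A\ge H_\ell-w_\ell$.

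\item[(c)] \emph{All $i\in J$ have $u_i>2$.} The first two lines have $t$-derivatives $0$ and $-AK_0$, so $\partial_tB\le-A$. The clock can be moved back, since $u_0=0$ excludes $t=0$.

\item[(d)] \emph{$1\le s\le3$, $u_j>2$ and $u_{j+1}<1$.} The coefficient of $\varphi_j$ is $A$. Moving toward $k_j$ gives rate at least $A/(g^2r)\ge1$.

\item[(e)] \emph{$2\le s\le3$, $u_j<1$ and $u_{j+1}>2$.} The first line equals $(1-\chi_2)V_j$ and has nonpositive $t$-derivative. The second has $t$-derivative $-AK_0$. So $\partial_tB\le-A$, and we move the clock back.

\item[(f)] \emph{$1\le s<2$, $u_j<1$ and $u_{j+1}>2$.} The old variables enter only through $B_j+A\theta_j\varphi_{j+1}$. The gradient in them is thus $\nabla B_j$ times a factor at least one. If $B_j<H'-w'$, the induction hypothesis supplies the direction. Otherwise $\theta_j=1$, and moving toward $k_{j+1}$ gives rate at least $A/(g^2r)\ge1$.\qedhere
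\end{enumerate}
\end{proof}

Let $B^{[i]}$ be obtained from $B$ by replacing $c$, $\psi$ and $\varphi$ by zero for every key after the $i$th, at all levels. On $X_\ell$, formula \eqref{B} is nondecreasing in these quantities and in the $B_j$. Hence $0\le B^{[i]}\le B$ there.

\begin{lemma}\label{lem:chain}
Let $B$ have level $\ell$ and more than $i$ keys, and let $x\in X_\ell$ touch no key after the $i$th. Then $B=B^{[i+1]}$ near $x$. If key $i+1$ is a leaf key, with attached function $\varphi$, then near $x$
\[
B-B^{[i]}=\omega_1\cdots\omega_\ell\;r_0^{4/3}\varphi.
\]
Here $\omega_l\in[0,1]$ depends only on the new variables of level $l$, and $\|\nabla\omega_l\|_\infty=\cO(1/(r_l\sqrt{d_l}))$.
\end{lemma}

\begin{proof}
For $\ell=0$ this follows from $c=0$ near $x$. For $\ell\ge1$, let $j$ be such that key $i+1$ is $k_{j+1}$ or a key of $B_j$. Near $x$ we have $c_{j'}=\psi_{j'}=0$ for all $j'>j$. By \eqref{B}, the keys after the $i$th then enter only through the terms containing $c_jV_j$ and $c_j\theta_j\varphi_{j+1}$.

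If key $i+1$ is $k_{j+1}$, these terms involve only the first $i+1$ keys, and we are done.

Otherwise $x$ does not touch the last key of $B_j$. By Lemma \ref{lem:size}, $B_j$ and all its truncations are at most $H'-3w'$ at $x$. So $\theta_j$ vanishes near $x$ in each of $B$, $B^{[i]}$ and $B^{[i+1]}$. The only remaining dependence is through $\omega_\ell B_j$, where $\omega_\ell$ is the coefficient of $V_j$. This coefficient is $c_j$ times a smooth cutoff in $t$. It satisfies the stated bound by \eqref{u} and $\|\nabla t\|_\infty=1/(r\sqrt d)$. Applying the induction hypothesis to $B_j$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Take $B$ of level $\bar\ell$ and $X=X_{\bar\ell}$, with the unused coordinates fixed at zero. By \eqref{scales}, the new blocks of level $\ell\ge1$ have diameter at most $6g_\ell^2r_\ell\le6S/g_\ell$. The same bound holds for $Y_0$, since $S\ge r_0^2$. So $X$ has diameter at most $498S/\nu_0\le S$.

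The number of leaf keys is $\Lambda=\prod_{\ell\ge1}g_\ell^2=r_{\bar\ell}^2/r_0^2\ge\max\{4,S^2/r_0^4\}$. There are $r_{\bar\ell}^2/r_{\ell-1}^2$ keys of level $\ell\ge1$, so $P\le3\Lambda\le S^2$.

Statement (i) was shown above. Statement (ii) is Lemma \ref{lem:size}, and (iii) follows from Lemmas \ref{lem:size} and \ref{lem:slope}. Statement (iv) follows from Lemma \ref{lem:chain}, \eqref{u} and $r_\ell^2d_\ell\ge n/500$, because the factors in Lemma \ref{lem:chain} depend on disjoint sets of variables.
\end{proof}

\subsection{Proof of the Main Results in Section \ref{sec:lb}}\label{pf:lb}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lb}}]
\emph{Step 1: the objective.} Let $a$ be the largest integer with $S=2^a\le\sqrt T/(3C_*)$. Let $\nu_0=\lceil C_2(1+\ln(MT)/n)\rceil$, where the absolute constant $C_2$ is so large that $\nu_0\ge C_*$, $n\nu_0\ge250a$ and
\begin{equation}\label{p}
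p:=2^{-n\nu_0/1000}\le e^{-8n}(MT)^{-2}.
\end{equation}
Then $r_0\le C_3(MT)^{C_3/n}$ for an absolute constant $C_3$. If $C$ is large, the hypothesis on $T$ gives $a\ge20\nu_0$, so Proposition \ref{prop} applies.

Put $\lambda=3C_*\epsilon/L$. Let $h$ be the indicator of $\lambda X$, and let $f(x)=-3\epsilon\lambda B(x/\lambda)$. Define $f^{[i]}$ and touching by the same scaling, and set $f^{[P+1]}=f$. On $\dom h$, the gradient $\nabla f$ is $L$-Lipschitz and has norm at most $\epsilon\sqrt T\le LD$. The diameter is at most $\lambda S\le D$, and $f$ varies by at most $6\epsilon\lambda S^2\le\epsilon^2T/L\le\Delta$. So Assumption \ref{asp}(a) and (b) hold with $x^0=0$.

Normal vectors have nonpositive inner product with feasible directions. Proposition \ref{prop}(iii) therefore gives
\begin{equation}\label{far}
\dist(0,\partial F(x))\ge3\epsilon\quad\text{unless $x$ touches key $P$.}
\end{equation}

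\emph{Step 2: the oracle.} Let $\eta=3C_*\epsilon r_0^2/(\sigma_0\sqrt n)$, and suppose first that $\eta\le\eta_0$. Put $m=\lfloor\eta^{-\kappa}\rfloor$. For $\gamma\in[-\eta,\eta]^n$, let $Z_\gamma$ have independent coordinates $Z_{\gamma_1},\dots,Z_{\gamma_n}$ from Lemma \ref{lem:noise}. For $0\le i\le P$ define the random answer
\[
O_i(x)=\begin{cases}\nabla f^{[i]}(x)+\sigma_0Z_{\gamma}&\text{if key $i+1$ is a leaf key},\\ \nabla f^{[i+1]}(x)+\sigma_0Z_0&\text{otherwise},\end{cases}
\]
where $\gamma$ is the projection of $(\nabla f^{[i+1]}(x)-\nabla f^{[i]}(x))/\sigma_0$ onto $[-\eta,\eta]^n$. If $\eta>\eta_0$, put $m=1$ and use the second line for all $i$, with $Z_0$ standard Gaussian. In both cases $O_i$ involves only the first $i+1$ keys, and
\begin{equation}\label{m}
m\le M,\qquad m=\Omega(Mr_0^{-2\kappa}).
\end{equation}

At $x\in\dom h$ the oracle returns $O_i(x)$, where $i$ is the index of the last key that $x$ touches, or $0$ if there is none. By Proposition \ref{prop}(iv), the projection is then inactive, and the answer has the form $\nabla f(x)+\sigma_0(Z_\gamma-\gamma)$, with $\gamma=0$ in the second line. Thus Assumption \ref{asp}(c) holds for every realization of the keys. Outside $\dom h$ the oracle returns $0$ and $\partial F$ is empty. We may therefore assume that all queries and the output lie in $\dom h$.

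\emph{Step 3: keys are found in order.} Consider an algorithm making $Q$ calls, where $Q+1\le\Lambda m/2$. Treat its output as query $Q+1$, and continue afterward with arbitrary queries.

We define an idealized process with a counter $I$, initially $0$. When a query touches key $I+1$, the counter increases by one. The query is then answered by $O_i$, where $i$ is the last key it touches among the first $I$, for the updated $I$. Call a query a \emph{jump} if it touches a key of index at least $I+2$, where $I$ is the counter before that query. The real and idealized processes can be coupled to agree until the first jump.

The idealized process does not use key $j$ until the counter has reached $j-1$. So the probability that a given query touches key $j$ while $I\le j-2$ is at most $p$. By \eqref{p}, a jump occurs among the first $Q+1$ queries with probability at most $(Q+1)Pp\le MT^2p\le1/4$.

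\emph{Step 4: leaf keys are found slowly.} Let $\eta\le\eta_0$, and work in the idealized process. Call a leaf key $j$ \emph{fast} if the counter reaches $j-1$ and then reaches $j$ within $m$ further queries.

Condition on the first $j-1$ keys and on the history up to the moment when the counter reaches $j-1$, before that query is answered. Key $j$ is still uniform. Freezing the counter at $j-1$ changes nothing before key $j$ is first touched. It therefore suffices to bound, with the counter frozen, the probability of the event $\mathcal E$ that one of the next $m$ queries touches key $j$.

These queries depend on at most $m$ new answers. Key $j$ enters these answers only through the parameter $\gamma$ in $O_{j-1}$. Let $\Prob$ be the joint law of key $j$ and of these queries and answers. Let $\Prob_0$ be the same law with $\gamma$ replaced by $0$. Under $\Prob_0$ the queries are independent of key $j$, so $\Prob_0(\mathcal E)\le mp\le e^{-8n}$. By the chain rule and Lemma \ref{lem:noise}, $\mathrm{KL}(\Prob\|\Prob_0)\le mn\eta^\kappa\le n$. Data processing gives
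\[
\Prob(\mathcal E)\le\frac{\mathrm{KL}(\Prob\|\Prob_0)+\ln2}{\ln(1/\Prob_0(\mathcal E))}\le\frac{n+1}{8n}\le\frac14.
\]

Hence the expected number of fast leaf keys is at most $\Lambda/4$. If the counter reaches $P$ within $\Lambda m/2$ queries, then more than $\Lambda/2$ leaf keys are fast. By Markov's inequality, this has probability at most $1/2$. In the case $\eta>\eta_0$, the counter cannot reach $P$ within $\Lambda m/2<P$ queries at all.

\emph{Step 5: conclusion.} If the output touches key $P$, then a jump has occurred or the counter has reached $P$. This has probability at most $3/4$. By \eqref{far}, the output satisfies $\E[\dist^2(0,\partial F(x))]\ge9\epsilon^2/4$ on average over the keys, and hence for some fixed realization of them. Therefore $\mathcal Q(\epsilon)>\Lambda m/2-1\ge\Lambda m/4$. By \eqref{m} and $\Lambda\ge S^2/r_0^4$, this is $\Omega(MT\,r_0^{-2\kappa-4})$. The bound on $r_0$ from Step 1 completes the proof.
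\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
If $n\ge\ln(MT)$, then $(MT)^{C/n}\le e^C$. So (i) follows from Theorems \ref{thm:ub} and \ref{thm:lb}.

In (ii), $MT$ has order $n^{\kappa/2}\epsilon^{-\kappa-2}$. If $n=\Omega(\log(1/\epsilon))$, then $(MT)^{1/n}$ stays bounded while $T\to\infty$, and the same two theorems give $\mathcal Q(\epsilon)=\Theta(MT)$. Otherwise $n/\log(1/\epsilon)\to0$ along some sequence $\epsilon\to0$. Along this sequence, Theorem \ref{thm:ub}(ii) gives $\mathcal Q(\epsilon)/(MT)=\cO(\epsilon^{4/(n+4)})\to0$.
\end{proof}

\end{document}
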